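# THE TRACE RATIO CRITERION FOR HIGH-DIMENSIONAL GAUSSIAN CLASSES: OVERFITTING, CHOICE OF THE PENALTY, AND COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ratio $\mathrm{Tr}[V^TAV]/\mathrm{Tr}[V^TBV]$ is maximized by the $p$ leading eigenvectors of $A-\rho_*B$, where $\rho_*$ is the optimal ratio. Ngo, Bellalij, and Saad asked why other penalties $\rho$ often classify better. We study this question for a fixed number $c$ of Gaussian classes and fixed $p$, when the dimension is asymptotically a fixed fraction of the sample size. The common covariance has bounded condition number and satisfies a regularity condition at the lower edge of its spectrum. We determine how the projection acts on new data for every $\rho$, and show that the best penalty in a compact interval can be selected from the training data. For $p<c$, the trace ratio subspace is asymptotically no better than Fisher's under the determinant criterion evaluated with the true covariance. If in addition the class means are not aligned with the covariance, some smaller penalty always beats both methods in the weakest projected direction. We also find a sharp threshold for the cost of an $\varepsilon$-optimal ratio. On one side $O(\log(1/\varepsilon))$ products with $B$ suffice, as they do for Fisher's method. On the other side every adaptive algorithm needs order $\varepsilon^{-1/2}$ products, even if it knows the population covariance.

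**Key words.** Trace ratio, Linear discriminant analysis, Repulsion Laplaceans, Random matrices, Matrix-vector complexity.

## 1. Introduction.

Supervised dimension reduction starts from two $n\times n$ matrices, the between-class scatter $A$ and the within-class scatter $B$. A projection onto $p$ dimensions can be obtained from the trace ratio problem

$$\rho_*=\max_{V^TV=I}\ \frac{\mathrm{Tr}[V^TAV]}{\mathrm{Tr}[V^TBV]},\qquad V\in\mathbb R^{n\times p},\tag{1.1}$$

or from Fisher's problem

$$\max_{V^TBV=I}\ \mathrm{Tr}[V^TAV],\tag{1.2}$$

which is a generalized eigenvalue problem. Let $\mu_1(\rho)\ge\mu_2(\rho)\ge\cdots$ be the eigenvalues of $A-\rho B$, and let $V(\rho)=[v_1,\dots,v_p]$ hold orthonormal eigenvectors for the first $p$ of them. Then $\rho_*$ is the root of the decreasing function $f=\mu_1+\dots+\mu_p$, and $V_*=V(\rho_*)$ solves (1.1); see [15, 21].

Ngo, Bellalij, and Saad [15] drew three conclusions from their experiments. Problem (1.1) can be cheaper to solve than (1.2). It generally classifies better. Yet $V(\rho)$ with a suitable $\rho\ne\rho_*$, as in the method of repulsion Laplaceans [12], usually classifies better still. They left the last phenomenon as an open question.

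This paper examines all three conclusions in the standard model of discriminant analysis. There are $c$ Gaussian classes with common covariance $\Sigma$, the numbers $c$ and $p$ are fixed, and the ratio of dimension to sample size tends to $\gamma\in(0,1)$. Section 2 gives the precise hypotheses. The starting point is to write the eigenvalue equation as

$$Av_i=\rho\,(B+t_iI)\,v_i,\qquad t_i=t_i(\rho)=\mu_i(\rho)/\rho .\tag{1.3}$$

Each column is thus a Fisher direction with its own ridge parameter $t_i$. The condition $f(\rho_*)=0$ says that *the ridge parameters add up to zero*. If one column is regularized, another must receive a negative ridge, which increases its overfitting. We prove the following consequences as $n\to\infty$.

1. The behavior of $V(\rho)$ on new data follows from its behavior on the training data by an explicit rescaling of each column (Theorem 4.2). This yields a rule that asymptotically selects the best penalty in any compact interval (Theorem 6.2).
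2. For $p<c$ and arbitrary means, $\det(V^TAV)/\det(V^T\Sigma V)$ is no larger for the trace ratio subspace than for Fisher's. It is strictly smaller unless the $p$ leading population Fisher eigenvalues coincide (Theorem 5.1).
3. Suppose that $p<c$ and that the means are not aligned with $\Sigma$, as happens when their orientation after whitening is random. Then the trace ratio retains, on average over its columns, no more of the true separation than Fisher's method does (Theorem 5.4). Moreover, $\rho_*$ is never the best penalty for the weakest projected direction (Theorem 6.1).
4. For arbitrary means, the number of products with $B$ needed to solve (1.1) to accuracy $\varepsilon$ jumps from $O(\log(1/\varepsilon))$ to $\Theta(\varepsilon^{-1/2})$ at an explicit threshold. For $p<c$, problem (1.2) takes $O(\log(1/\varepsilon))$ products on both sides (Theorem 7.2).

The closest statistical comparison of (1.1) and (1.2) is that of Ferrandi et al. [10], which uses perturbation bounds and simulation. That the trace ratio favors directions of small variance is discussed in [22]. Trace differences appear as the maximum margin criterion in [13], and they are related to ridge regularization in [14]. When the dimension is proportional to the sample size, Fisher's method was analyzed in [5] and ridge discriminant analysis for two classes in [8]. The way eigenvalues of a finite rank perturbation separate from a spectral edge is well understood [2, 4], and Proposition 4.1 is an instance of it. Proposition 3.3 is a bilinear relative of generalized cross-validation [11, 16].

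Our main tool is a sum of squares identity for $B$ on adaptively generated subspaces (Lemma 3.2). Its proof starts from the Gaussian conditioning technique of [3, 6]. Related conditioning arguments give lower bounds on matrix-vector products for specially designed rotation invariant ensembles [7, 20, 23]. The bound proved here concerns the scatter matrices themselves, with a general covariance that is known to the algorithm.

Throughout, eigenvalues $\lambda_i(\cdot)$ are labeled decreasingly, $\|\cdot\|$ is the Euclidean or spectral norm, and $V_F$ denotes the solution of (1.2) made of generalized eigenvectors.

## 2. Preliminaries.

### 2.1. The model.

We observe $N+c$ independent samples, divided equally among $c\ge2$ Gaussian classes with covariance $\Sigma$. Put $r=c-1$, and let $J\in\mathbb R^{c\times r}$ be an orthonormal basis of the complement of the vector of all ones. Multiplying the $n\times c$ matrices of true and of sample class means by $J/\sqrt c$ gives $M$ and $\hat M$, respectively. The between scatter and the pooled sample covariance can be written as

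$$A=\hat M\hat M^T,\qquad \hat M=M+\Sigma^{1/2}Z_0,\qquad B=\Sigma^{1/2}Z^TZ\,\Sigma^{1/2}.$$

Here $Z\in\mathbb R^{N\times n}$ and $Z_0\in\mathbb R^{n\times r}$ have independent centered Gaussian entries, of variances $1/N$ and $1/(N+c)$. We take them to be scaled corners of two independent infinite arrays. All limits and all terms $o(1)$ are almost sure as $n\to\infty$.

The following hypotheses are in force in the whole paper.

**(H1)** The numbers $c$ and $p$ are fixed, and $n/N\to\gamma\in(0,1)$. The eigenvalues of $\Sigma$ lie in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$, and their empirical distribution converges to a law $\nu$.

**(H2)** There is a measure $\Pi$, with positive semidefinite $r\times r$ values, such that $M^T\Sigma^{-1}\varphi(\Sigma)M\to\int\varphi\,d\Pi$ for every continuous $\varphi$. The matrix $\Theta=\int d\Pi$ has eigenvalues $\theta_1\ge\dots\ge\theta_r>0$.

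**(H3)** $\gamma\int\sigma^2(\sigma-\sigma_-)^{-2}d\nu(\sigma)>1$, the value $+\infty$ being allowed.

The $\theta_i$ are the population Fisher eigenvalues. Hypothesis (H2) permits any alignment between the means and the eigenvectors of $\Sigma$. Hypothesis (H3) holds if $\nu$ has an atom at $\sigma_-$, or a density bounded below near $\sigma_-$.

We call the means *unaligned* if $\Pi=\Theta\,\nu$. This is automatic when $\Sigma$ is a multiple of $I$. For any $\Sigma$ it holds almost surely if $\Sigma^{-1/2}M$ is rotated by an independent Haar orthogonal matrix. It is assumed only where we say so.

### 2.2. Measures of separation.

A new sample $x$ is projected to $V^Tx$. After whitening, the centered class means of the projection have Gram matrix $cJQ(V)J^T$, where

$$Q(V)=M^TV\,(V^T\Sigma V)^{-1}V^TM .$$

The least error rate of any classifier based on $V^Tx$ is therefore a continuous function $\mathrm{Err}(Q)$ of $Q=Q(V)$. It is the Bayes error of the equiprobable laws $\mathcal N(\sqrt c\,Q^{1/2}J^Te_j,I)$, $1\le j\le c$.

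If $Q\preceq Q'$, the laws for $Q$ arise from those for $Q'$ by applying a contraction and adding independent noise. Hence $\mathrm{Err}(Q')\le\mathrm{Err}(Q)$. Noise with a positive density strictly decreases the integral of the maximum of densities that are not all equal. It follows that

$$Q\neq0,\quad\eta>0,\quad Q'\succeq(1+\eta)Q\quad\Longrightarrow\quad \mathrm{Err}(Q')<\mathrm{Err}(Q).\tag{2.1}$$

For $p\le r$ we also use the separation in the weakest projected direction,

$$\mathrm{sep}(V)=\lambda_p(Q(V))=\min_{0\ne v\in\mathrm{span}(V)}\frac{\|M^Tv\|^2}{v^T\Sigma v}.$$

### 2.3. The spectrum of the within scatter.

For $\kappa>-\sigma_-$ define

$$d_j=\int\Big(\frac{\sigma}{\sigma+\kappa}\Big)^jd\nu\quad(j=1,2),\qquad s=1-\gamma d_1,\qquad t=\kappa s .$$

Then $d(\kappa d_1)/d\kappa=d_2$ and $dt/d\kappa=1-\gamma d_2$. By (H3) there is a unique $\kappa_e\in(-\sigma_-,0)$ with $\gamma d_2(\kappa_e)=1$. For $\kappa\ge\kappa_e$ we have $d_1\le\sqrt{d_2}\le\gamma^{-1/2}$, so $0<s<1$.

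Put $b=-t(\kappa_e)>0$. The map $\kappa\mapsto t$ is an increasing bijection of $[\kappa_e,\infty)$ onto $[-b,\infty)$. We can thus regard $s$ and

$$\delta=(1-s)/s=\gamma d_1/s$$

as functions of $t$. Note that $s(0)=1-\gamma$, and that $s'(t)\to\infty$ as $t\downarrow-b$. We write $R(t)=(B+tI)^{-1}$. The following facts are known.

**Proposition 2.1.**

(a) *The eigenvalue distribution of $B$ converges to a law $F_B$ whose support begins at $b$. For small $h$, the mass $F_B([b,b+h])$ lies between two positive multiples of $h^{3/2}$. Also*

$$s(t)=1-\gamma\int\frac{x}{x+t}\,dF_B(x),\qquad t>-b.\tag{2.2}$$

(b) *$\lambda_n(B)\to b$, and $\|B\|<4\sigma_+$ for large $n$.*

(c) *If $u,u'$ are bounded and independent of $Z$, then $u^T[R(t)-(s\Sigma+tI)^{-1}]u'\to0$. The convergence is locally uniform in $t>-b$, and so is that of the derivative in $t$.*

Equation (2.2) is the Marchenko–Pastur equation [18], with $1/\kappa$ the companion Stieltjes transform at $-t$. The description of the edge is from [19], and it applies because $t'(\kappa_e)=0<t''(\kappa_e)$.

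For (b), the function $t(\kappa)$ formed with $n/N$ and the actual spectrum of $\Sigma$ converges locally uniformly on $(-\sigma_-,\infty)$, together with its derivative. Hence [1] excludes eigenvalues from each closed subinterval of $(0,b)$. In addition, the extreme eigenvalues of $Z^TZ$ tend to $(1\pm\sqrt\gamma)^2$. Part (c) is [17, Theorem 1] for $t>0$, extended by (b) and Vitali's theorem.

By (2.2), *$s$ is a strictly increasing and strictly concave function of $t$.*

## 3. An identity for the within scatter.

The statistical and the computational results both come from a description of $B$ on subspaces that can be built with finitely many products.

A *$q$-product method* is given $\Sigma$, $M$, $\hat M$, and independent random numbers. It chooses vectors $u_1,\dots,u_q$ in turn, receives $Bu_j$ after each choice, and then returns an output. Its choices and output are arbitrary measurable functions of what it has seen, and $q$ does not depend on $n$. Products with $A$ and preconditioners built from $\Sigma$ are therefore free. A sequence of vectors is *computable* if it is the output of such a method.

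Put $W=Z^TZ$ and $\tilde M=\Sigma^{-1/2}\hat M$. Let $X=[x_1,\dots,x_q]$ result from applying Gram–Schmidt to the vectors $\Sigma^{1/2}u_j$, with a new direction supplied whenever the process breaks down. Every vector in the span of the $u_j$ has the form $v=\Sigma^{-1/2}X\xi$, and

$$v^T\Sigma v=\|\xi\|^2,\qquad v^T(B+tI)v=\xi^TX^T(W+t\Sigma^{-1})X\xi,\qquad \hat M^Tv=\tilde M^TX\xi .$$

**Lemma 3.1.** *For every $q$-product method there is a matrix $H=[h_1,\dots,h_q]$, on an enlarged probability space, with the following properties. For every deterministic $n\times n$ matrix $F$ of bounded norm,*

$$H^TFH=\tfrac1N\mathrm{Tr}[F]\,I+o(1),\qquad H^TF\tilde M=o(1),\qquad x_i^TFh_j=o(1)\quad(i\le j).\tag{3.1}$$

*With $U=H^TX$,*

$$X^TWX=(I+U)^T(I+U)+o(1).\tag{3.2}$$

*Proof.* Let $y_1,\dots,y_q$ result from applying Gram–Schmidt to $Zx_1,\dots,Zx_q$. Let $X_j,Y_j$ hold the first $j$ vectors of each family. At step $j$ reveal $Zx_j$ and then $Z^Ty_j$. This determines $Wx_j$, because $Zx_j\in\mathrm{span}(Y_j)$. Hence $x_j$ is determined by the history before step $j$.

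We claim that, given this history, the block

$$Z_j=(I-Y_{j-1}Y_{j-1}^T)\,Z\,(I-X_{j-1}X_{j-1}^T)$$

has the law it would have if $Z$ were replaced by an independent copy. This is clear for $j=1$. Suppose it holds for $j$. Then $N\|Z_jx_j\|^2$ is $\chi^2$ with $N-j+1$ degrees of freedom, and $y_j=Z_jx_j/\|Z_jx_j\|$ is conditionally independent of $Z_j(I-x_jx_j^T)$. Consequently

$$g_j=(I-X_jX_j^T)Z^Ty_j$$

is conditionally $\mathcal N(0,(I-X_jX_j^T)/N)$, and the remaining block $Z_{j+1}$ is conditionally independent of $g_j$ and has the claimed law.

Put $h_j=g_j+X_j\zeta_j$, where $\zeta_j\sim\mathcal N(0,I_j/N)$ is drawn independently and added to the history. Then $h_j\sim\mathcal N(0,I/N)$ is independent of $\tilde M$, of $x_1,\dots,x_j$, and of $h_1,\dots,h_{j-1}$. Gaussian tail bounds and the Borel–Cantelli lemma give (3.1).

The matrix $Y_q^TZX$ is upper triangular. Its diagonal entries $\|Z_jx_j\|$ tend to 1, and its entry $(j,i)$ for $i>j$ equals $h_j^Tx_i$. By (3.1) it is $I+U+o(1)$. Since $ZX=Y_qY_q^TZX$, this proves (3.2). □

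Fix $t\ge-b$, and define

$$D=sI+t\Sigma^{-1},\qquad T=(1-s)I+U,\qquad E=X-\delta^{-1}D^{-1}HU .$$

The matrix $D=s(I+\kappa\Sigma^{-1})$ is positive definite and has a bounded inverse.

**Lemma 3.2.** *We have $\tilde M^TX=\tilde M^TE+o(1)$ and*

$$X^T(W+t\Sigma^{-1})X=\frac{T^TT}{1-s}+E^TDE+o(1).\tag{3.3}$$

*If $t=-b$, there is also a strictly lower triangular $q\times q$ matrix $L$, with $\|L\|\le1$, such that*

$$(I+L)^T(I+L)\preceq C_0\Big(\frac{T^TT}{1-s}+E^TDE\Big)+o(1).\tag{3.4}$$

*The constant $C_0$ depends only on $\gamma,\nu,\sigma_-$. It does not depend on the method or on $q$.*

*Proof.* The first claim follows from (3.1). Since $\mathrm{Tr}[D^{-1}]/N\to\delta$, (3.1) also gives

$$E^TDE=X^TDX-\delta^{-1}U^TU+o(1).$$

By (3.2), the left side of (3.3) equals, up to $o(1)$,

$$(I+U)^T(I+U)-sI+X^TDX=(1-s)I+U+U^T+(1+\delta^{-1})U^TU+E^TDE+o(1).$$

As $1+\delta^{-1}=1/(1-s)$, this is (3.3).

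Now let $t=-b$ and put $L'=sX^TD^{-1}H$. By (3.1), the entries of $L'$ on and above the diagonal tend to zero. Also $s^2H^TD^{-2}H\to\gamma d_2(\kappa_e)I=I$, so $\|L'\|\le1+o(1)$. Hence $L'=L+o(1)$ for a strictly lower triangular contraction $L$. The definitions and $s\delta=1-s$ give the exact relation

$$I+L'=X^TE+\frac{L'T}{1-s}.$$

We have $\|D^{-1}\|\le\sigma_-/(s\sigma_--b)$. The Cauchy–Schwarz inequality now gives (3.4), with $C_0=\sigma_-/(s\sigma_--b)+1/(1-s)$. □

The first consequence compares training and test variances of ridge directions.

**Proposition 3.3.** *Locally uniformly in $t,t'>-b$,*

$$\hat M^TR(t)\,\big[B-s(t)s(t')\Sigma\big]\,R(t')\hat M\to0 .$$

*Proof.* By equicontinuity it suffices to treat fixed $t,t'$. Let $m,m'$ be columns of $\hat M$, and let $\eta>0$. By Proposition 2.1(b) there are polynomials $\varphi,\varphi_1$ such that $z=\varphi(B)m$ and $z'=\varphi_1(B)m'$ are within $O(\eta)$ of $R(t)m$ and $R(t')m'$ for large $n$.

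Take a method that computes $z$ and $z'$ and then multiplies both by $B$. Write $z=\Sigma^{-1/2}X\xi$, $z'=\Sigma^{-1/2}X\xi'$, and $\tilde m=\Sigma^{-1/2}m$. Proposition 2.1(c) gives $m^TR(t)m=\tilde m^TD^{-1}\tilde m+o(1)$. By Lemma 3.2,

$$\begin{aligned}(z-R(t)m)^T(B+tI)(z-R(t)m)&=z^T(B+tI)z-2m^Tz+m^TR(t)m\\&=\frac{\|T\xi\|^2}{1-s}+\|D^{1/2}E\xi-D^{-1/2}\tilde m\|^2+o(1).\end{aligned}$$

The left side is $O(\eta^2)$. Therefore $(I+U)\xi=s(t)\xi+T\xi=s(t)\xi+O(\eta)+o(1)$. The same holds for $\xi'$ with $s(t')$, and $U$ is the same in both cases. By (3.2),

$$z^TBz'=s(t)s(t')\,\xi^T\xi'+O(\eta)+o(1).$$

Since $\xi^T\xi'=z^T\Sigma z'$, letting $\eta\to0$ completes the proof. □

The second consequence is that vectors at the lower edge of the spectrum are asymptotically orthogonal to everything computable.

**Proposition 3.4.** *Let $u$ be bounded and computable. Almost surely, $u^Tv\to0$ for every sequence of unit vectors $v$ with $(B-bI)v\to0$.*

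*Proof.* Suppose $u$ is computed with $q_0-1$ products. Let the method next multiply $\Sigma^{-1}u$ by $B$, so that $\Sigma^{-1/2}u\in\mathrm{span}(X_{q_0})$. For a polynomial $\varphi$, let it then compute $z=\varphi(B)u$ and multiply $z$ by $B$.

Write $z=\Sigma^{-1/2}X\xi$. The product $u^Tz$ involves only the first $q_0$ entries of $\xi$. The matrix $I+L$ is lower triangular, and the inverse of its leading $q_0\times q_0$ block has norm at most $q_0$, by the finite Neumann series. Hence

$$|u^Tz|\le\sigma_-^{-1/2}\|u\|\,q_0\,\|(I+L)\xi\| .$$

With (3.3) and (3.4) this gives

$$\big(u^T\varphi(B)u\big)^2\le C\,u^T\varphi(B)(B-bI)\varphi(B)u+o(1),$$

where $C$ does not depend on $\varphi$. This holds simultaneously for all polynomials with rational coefficients, and hence for all continuous $\varphi$.

Choose $0\le\varphi\le1$, equal to 1 up to $b+h$ and to 0 beyond $b+2h$. If $P_h$ is the spectral projector of $B$ for $(-\infty,b+h]$, we obtain $\limsup\|P_hu\|^4=O(h)$. Finally,

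$$|u^Tv|\le\|P_hu\|+\|u\|\,\|(B-bI)v\|/h,$$

and we let $h\to0$. □

## 4. Reduction to a scalar equation.

Put $K_n(t)=\hat M^TR(t)\hat M$. By (H1), (H2), and Proposition 2.1(c), for $t>-b$,

$$K_n(t)\to K(t)=\int\frac{\sigma}{s\sigma+t}\,(d\Pi+\gamma I\,d\nu),\qquad M^TR(t)\hat M\to K(t)-\delta I .\tag{4.1}$$

Likewise $\hat M^TR(t)^2\hat M\to-K'(t)$. The function $K$ is continuous on $[-b,\infty)$ and vanishes at infinity. Differentiation gives

$$-K'(t)\succeq\frac{\gamma\,d_2\,s'(t)}{s^2}\,I,\tag{4.2}$$

and the scalar on the right is positive and tends to infinity as $t\downarrow-b$.

For $i\le r$ define

$$\rho_i^F=\lambda_i(K(0))=\frac{\theta_i+\gamma}{1-\gamma},\qquad \rho_i^e=\lambda_i(K(-b)),$$

and put $\rho_i^e=0$ for $i>r$. The $\rho_i^F$ are the limits of the nonzero eigenvalues of the pencil $(A,B)$.

We call column $i$ *active* at $\rho>0$ if $\rho<\rho_i^e$. In that case let $\tau_i(\rho)>-b$ be the unique solution of $\lambda_i(K(t))=\rho$. For an inactive column put $\tau_i(\rho)=-b$. Each $\tau_i$ is continuous and nonincreasing.

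### 4.1. Location of the optimal ratio.

**Proposition 4.1.** *If $\rho_n\to\rho>0$, then $t_i(\rho_n)\to\tau_i(\rho)$ for $i\le p$. Moreover $\rho_*\to\rho_\infty$, the unique root of*

$$\tau_1(\rho)+\dots+\tau_p(\rho)=0 .\tag{4.3}$$

*Proof.* Let $t>-b$ and let $n$ be large. The matrix $A-\rho_n(B+tI)$ is congruent to $R(t)^{1/2}AR(t)^{1/2}-\rho_nI$. By Sylvester's inertia theorem, $t_i(\rho_n)>t$ if and only if $i\le r$ and $\lambda_i(K_n(t))>\rho_n$. This proves the first claim for active columns. For inactive ones it gives $\limsup t_i\le-b$, while $A\succeq0$ gives $t_i\ge-\lambda_{n-i+1}(B)\to-b$.

The sum in (4.3) decreases strictly from $+\infty$ to $-pb$ on $(0,\rho_1^e]$ and is constant afterwards. It is the limit of $f(\rho)/\rho$. Hence $f$ changes sign in any neighborhood of $\rho_\infty$ for large $n$. □

There are inactive columns at $\rho_\infty$ whenever $p\ge c$. They also occur for $p<c$ if the $\theta_i$ are sufficiently spread out. Indeed, (4.3) gives $0\le\tau_1(\rho_\infty)\le(p-1)b$. Since $B+(p-1)bI\preceq pB+o(1)$, we get $\rho_\infty\ge\rho_1^F/p$. On the other hand, $K(-b)\preceq C_1K(0)$ with $C_1=(1-\gamma)\sigma_-/(s(-b)\sigma_--b)$. Thus $\rho_\infty>\rho_j^e$ as soon as $\theta_1+\gamma>pC_1(\theta_j+\gamma)$.

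### 4.2. The projection of new data.

We now work on one event of probability one. On it, the preceding limits hold, and Proposition 3.4 holds for the columns of $M$ and of $\Sigma B^j\hat M$, $j\ge0$. The arguments below are deterministic on this event, so the penalties may depend on the data.

**Theorem 4.2.** *Let $\rho_n\to\rho>0$ and $V(\rho_n)=[v_1,\dots,v_p]$. Let $k$ be the number of columns active at $\rho$, and put $s_i=s(\tau_i(\rho))$ and $\delta_i=\delta(\tau_i(\rho))$.*

(a) *For $i,j\le k$ we have $0<\delta_i<\rho$ and*

$$v_i^T\Sigma v_j=\frac{v_i^TBv_j}{s_is_j}+o(1),\qquad M^Tv_i=\Big(1-\frac{\delta_i}{\rho}\Big)\hat M^Tv_i+o(1).\tag{4.4}$$

(b) *For $i\le k<j\le p$, the quantities $\hat M^Tv_j$, $(B-bI)v_j$, $M^Tv_j$, and $v_i^T\Sigma v_j$ all tend to zero. In particular, deleting the inactive columns changes $Q(V(\rho_n))$ by $o(1)$.*

*Proof.* Put $y_i=\hat M^Tv_i$, which is bounded. Equation (1.3) reads

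$$(B+t_iI)v_i=\hat My_i/\rho_n.\tag{4.5}$$

For an active column, $v_i=R(t_i)\hat My_i/\rho_n$ with $t_i\to\tau_i>-b$. Then (4.4) follows from Proposition 3.3 and (4.1). Since $\Theta\succ0$, we have $K(\tau_i)\succ\delta_iI$. As $\rho$ is an eigenvalue of $K(\tau_i)$, it exceeds $\delta_i$.

Let $j$ be inactive and fix $t>-b$. Since $t_j\to-b$ and $\lambda_n(B)\to b$, we have $\|R(t)(B+t_jI)\|\le1$ for large $n$. By (4.5), $\|R(t)\hat My_j\|\le\rho_n$, and so

$$\limsup\|y_j\|^2\le\rho^2/\lambda_r(-K'(t)).$$

Letting $t\downarrow-b$ and using (4.2) gives $y_j\to0$. Then (4.5) gives $(B-bI)v_j\to0$.

By Proposition 3.4, $M^Tv_j\to0$ and $\hat M^T\varphi(B)\Sigma v_j\to0$ for every polynomial $\varphi$. Approximating $R(t_i)$ by polynomials gives $v_i^T\Sigma v_j\to0$. The last claim follows because $V^T\Sigma V\succeq\sigma_-I$. □

For an active column, the test variance is the training variance times $s_i^{-2}$. This factor exceeds $(1-\gamma)^{-2}$ exactly when the ridge is negative. An inactive column carries no class information in the limit. Its total training variance tends to $b$, the least possible value. This suggests a mechanism for the nearly one-dimensional projections reported in [15].

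For $p\le r$ the proof of (4.4) also applies to $V_F$, with $t_i=0$ and with $\rho$ replaced by $\rho_i^F$. Here $V_F^TBV_F=I$, and the vectors $\hat M^Tv_i$ are orthogonal eigenvectors of $K_n(0)$ whose squared norms tend to $\rho_i^F$. Hence the nonzero eigenvalues of $Q(V_F)$ tend to

$$\alpha_i^F=(1-\gamma)\,\frac{\theta_i^2}{\theta_i+\gamma},\qquad i\le p,\tag{4.6}$$

with eigenvectors that approach those of $\Theta$. Compare [5].

## 5. Comparison with the generalized eigenvalue problem.

### 5.1. Arbitrary means.

For $p\le r$ consider the two determinant criteria

$$\Delta(V)=\frac{\det(V^TAV)}{\det(V^T\Sigma V)},\qquad\Delta_0(V)=\frac{\det(V^TMM^TV)}{\det(V^T\Sigma V)} .$$

The first measures the separation of the training centroids against the noise in new samples. The second does the same for the true means.

**Theorem 5.1.** *Let $p<c$. Then*

$$\limsup\frac{\Delta(V_*)}{\Delta(V_F)}\le1,\qquad \limsup\frac{\Delta_0(V_*)}{\Delta_0(V_F)}\le\prod_{i=1}^p\Big(1+\frac{\gamma}{\theta_i}\Big)^2,$$

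*and both inequalities are strict if $\theta_1>\theta_p$.*

*Proof.* The remarks leading to (4.6) give

$$\Delta(V_F)\to(1-\gamma)^{2p}\prod_{i\le p}\rho_i^F,\qquad \frac{\Delta_0(V_F)}{\Delta(V_F)}\to\prod_{i\le p}\Big(1+\frac\gamma{\theta_i}\Big)^{-2}.$$

If some column is inactive at $\rho_\infty$, then $\Delta(V_*)$ and $\Delta_0(V_*)$ tend to zero by Theorem 4.2(b).

Otherwise (4.4) gives $\Delta_0(V_*)\le\Delta(V_*)+o(1)$ and

$$\Delta(V_*)=\frac{\det(V_*^TAV_*)}{\det(V_*^TBV_*)}\prod_{i\le p}s_i^2+o(1)\le\prod_{i\le p}\rho_i^F\prod_{i\le p}s_i^2+o(1).$$

The inequality is the interlacing theorem for the pencil $(A,B)$. Since $s$ is concave and the $\tau_i$ add up to zero,

$$\Big(\prod_{i\le p}s_i\Big)^{1/p}\le\frac1p\sum_{i\le p}s(\tau_i)\le s(0)=1-\gamma .$$

Equality requires every $\tau_i$ to vanish, which means $\rho_1^F=\rho_p^F$. □

The factor in the second bound accounts for the estimation of the means. It tends to 1 as the classes become well separated. We show next that it can be removed for unaligned means.

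### 5.2. Unaligned means.

In this subsection $\Pi=\Theta\nu$. Put $\ell_i=\theta_i+\gamma$, and let $\kappa_i(\rho)\ge\kappa_e$ correspond to $\tau_i(\rho)$. We have $K(t)=g(t)(\Theta+\gamma I)$ with $g=d_1/s$. An active column therefore satisfies

$$\ell_i\,d_1(\kappa_i)=\rho\,s_i,\qquad\text{that is,}\qquad d_1(\kappa_i)=\frac{\rho}{\ell_i+\gamma\rho}.\tag{5.1}$$

For $i\le r$ define

$$\alpha_i(\rho)=\frac{\theta_i^2}{\ell_i}\,\beta(\kappa_i(\rho)),\qquad\beta(\kappa)=\frac{d_1^2}{d_2}\,(1-\gamma d_2).$$

Note that $\beta(0)=1-\gamma$ and $\beta(\kappa_e)=0$.

**Proposition 5.2.** *Let the means be unaligned and let $\rho_n\to\rho>0$. Then*

$$Q(V(\rho_n))=\sum_{i\le\min(p,r)}\alpha_i(\rho)\,w_iw_i^T+o(1),$$

*where the $w_i$ are orthonormal, satisfy $\Theta w_i=\theta_iw_i$, and may depend on $n$.*

*Proof.* By Theorem 4.2 only active columns matter. For these, (4.5) gives $K_n(t_i)y_i=\rho_ny_i$, so $(\Theta-\theta_iI)y_i\to0$. Thus $y_i^Ty_j\to0$ if $\theta_i\ne\theta_j$. If $\theta_i=\theta_j$, then $\tau_i=\tau_j$ and

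$$v_i^Tv_j=\rho^{-2}\,y_i^T(-K'(\tau_i))y_j+o(1)=\frac{|g'|}{\rho g}\,y_i^Ty_j+o(1),$$

with $g,g'$ evaluated at $\tau_i$. So the $y_i$ are asymptotically orthogonal, and $\|y_i\|^2\to\rho g/|g'|$.

By (4.5), $v_i^TBv_j=y_i^Ty_j/\rho_n-t_i\,v_i^Tv_j$. This tends to zero for $i\ne j$, and to $(tg)'/|g'|$ for $i=j$. Since $tg=\kappa d_1$, we have $(tg)'=d_2/(1-\gamma d_2)$. Also $\delta_i/\rho=\gamma/\ell_i$. By (4.4), column $i$ contributes the eigenvalue

$$\Big(\frac{\theta_i}{\ell_i}\Big)^2\frac{s_i^2\,\rho\,g}{(tg)'}=\alpha_i(\rho)$$

in the direction of $y_i$. □

We speak of *white noise* when $\nu$ is a point mass. Fisher's values (4.6) do not depend on $\nu$. The next lemma shows that white noise is the most favorable case for the trace ratio. Put

$$\psi(x)=\frac{(1-x)(1-\gamma x)}{x},\qquad x_i(\rho)=\min\Big\{\frac{\rho}{\ell_i+\gamma\rho},\ \gamma^{-1/2}\Big\},$$

with $x_i=\gamma^{-1/2}$ for $i>r$. The function $\psi$ is strictly decreasing on $(0,\gamma^{-1/2}]$.

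**Lemma 5.3.** *Let the means be unaligned, and put $\sigma_0=(\int\sigma^{-1}d\nu)^{-1}$. For every $\rho>0$,*

$$\tau_i(\rho)\ge\sigma_0\,\psi(x_i(\rho))\quad(i\ge1),\qquad \alpha_i(\rho)\le\frac{\theta_i^2}{\ell_i}\big(1-\gamma x_i(\rho)^2\big)\quad(i\le r).$$

*Both are equalities for white noise.*

*Proof.* For an active column, $d_1(\kappa_i)=x_i$ by (5.1). For an inactive one, $d_1(\kappa_i)=d_1(\kappa_e)\le x_i$ and $\beta(\kappa_i)=0$. The second inequality now follows from $d_1^2\le d_2$.

For the first, define

$$\bar\sigma(\kappa)=\frac{d_1}{\int(\sigma+\kappa)^{-1}d\nu}=\frac1{\int(\sigma+\kappa)^{-1}d\nu}-\kappa .$$

Since $1-d_1=\kappa\int(\sigma+\kappa)^{-1}d\nu$, we have $t=\bar\sigma(\kappa)\,\psi(d_1)$. By the Cauchy–Schwarz inequality,

$$\bar\sigma'(\kappa)=\frac{\int(\sigma+\kappa)^{-2}d\nu}{\big(\int(\sigma+\kappa)^{-1}d\nu\big)^2}-1\ge0 .$$

As $\psi(d_1)$ has the sign of $\kappa$ and $\bar\sigma(0)=\sigma_0$, it follows that

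$$\tau_i\ge\sigma_0\psi(d_1(\kappa_i))\ge\sigma_0\psi(x_i).$$

For white noise, $\bar\sigma$ is constant, $d_1^2=d_2$, and $d_1(\kappa_e)=\gamma^{-1/2}$. All the inequalities are then equalities. □

**Theorem 5.4.** *Let $p<c$ and let the means be unaligned. Then*

$$\frac1p\sum_{i=1}^p\frac{\alpha_i(\rho_\infty)}{\alpha_i^F}\le1,\qquad\text{and hence}\qquad\lim\frac{\Delta_0(V_*)}{\Delta_0(V_F)}\le1 .$$

*Both inequalities are strict if $\theta_1>\theta_p$.*

*Proof.* Define $\Phi$ by $\Phi(\psi(x))=1-\gamma x^2$ for $0<x\le\gamma^{-1/2}$. Its derivative at $\psi(x)$ is $2\gamma x^3/(1-\gamma x^2)$, which is positive and increases with $x$. So $\Phi$ is strictly increasing and strictly concave.

At $\rho_\infty$, Lemma 5.3 and (4.3) give $\sum_{i\le p}\psi(x_i)\le0$. By Lemma 5.3 and Jensen's inequality,

$$\frac1p\sum_{i\le p}\frac{\alpha_i(\rho_\infty)}{\alpha_i^F}\le\frac{1}{p(1-\gamma)}\sum_{i\le p}\Phi(\psi(x_i))\le\frac{\Phi(0)}{1-\gamma}=1 .$$

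Equality forces $x_i=1$ for all $i\le p$, and hence $\theta_1=\theta_p$. Finally, $\Delta_0(V)$ is the product of the $p$ largest eigenvalues of $Q(V)$, so the second inequality follows from that of the arithmetic and geometric means. □

Lemma 5.3 also gives a test for inactive columns that does not involve $\nu$.

**Corollary 5.5.** *Let the means be unaligned, let $j\le\min(p,r)$, and put $\chi_i=\rho_i^F/\rho_j^F$. If*

$$\sum_{i<j}\frac{\sqrt\gamma\,(\chi_i-1)^2}{(1-\sqrt\gamma)\chi_i+\sqrt\gamma}>p,\tag{5.2}$$

*then $\rho_\infty>\rho_j^e$. For white noise the converse also holds.*

*Proof.* Put $\rho^\circ=\ell_j/(\sqrt\gamma-\gamma)$. Since $d_1(\kappa_e)\le\gamma^{-1/2}$, we have $\rho_j^e\le\rho^\circ$. Use the identity

$$\psi(x)=(1-\sqrt\gamma\,x)^2/x-(1-\sqrt\gamma)^2.$$

It shows that $\sum_{i\le p}\psi(x_i(\rho^\circ))$ is $(1-\sqrt\gamma)^2$ times the left side of (5.2) minus its right side. Thus (5.2) implies $\sum_{i\le p}\tau_i(\rho^\circ)>0$, and so $\rho_\infty>\rho^\circ$. For white noise every step is reversible. □

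For example, take $c=3$, $p=2$, and $\gamma=1/4$. With unaligned means, the second column of $V_*$ is inactive whenever $\rho_1^F/\rho_2^F>2+\sqrt5$.

## 6. The choice of the penalty.

### 6.1. Why a smaller penalty does better.

With global scatter matrices, the method of repulsion Laplaceans uses $V(\rho)$ for a prescribed $\rho$. We can now answer the question of [15] for unaligned means.

**Theorem 6.1.** *Let the means be unaligned.*

(a) *Let $p<c$. Then $\rho_p^F\le\rho_\infty$, and there is $\eta>0$ such that, for every $\rho\in(\rho_p^F-\eta,\rho_p^F)$,*

$$\lim\mathrm{sep}(V_*)\ \le\ \lim\mathrm{sep}(V_F)\ <\ \lim\mathrm{sep}(V(\rho)).$$

*The first inequality is strict if $\theta_1>\theta_p$.*

(b) *Let the noise be white, and suppose that $p\ge r$ or $\theta_p>\theta_{p+1}$. Then $\lim\mathrm{Err}(Q(V(\rho)))$ is strictly increasing on $(0,\rho_\infty]$. Every fixed positive penalty below $\rho_\infty$ thus has a smaller limiting error than $\rho_*$.*

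*Proof.* We first show that $\beta'>0$ on $(\kappa_e,0]$. On this interval $1-\gamma d_2$ is positive and has a positive derivative. With $u=\sigma/(\sigma+\kappa)$ and $z=1/(\sigma+\kappa)$,

$$\frac12\,\frac{d}{d\kappa}\log\frac{d_1^2}{d_2}=\frac{\int u^2z\,d\nu}{\int u^2d\nu}-\frac{\int uz\,d\nu}{\int u\,d\nu}.$$

For $\kappa\le0$, both $u$ and $z$ are nonincreasing in $\sigma$. The right side is then nonnegative, by Chebyshev's association inequality for the measure $u\,d\nu$. This proves the claim. By continuity of $\beta'$, the function $\beta$ is strictly increasing on $[\kappa_e,\kappa_+]$ for some $\kappa_+>0$.

At $\rho=\rho_p^F$ we have $\tau_1\ge\dots\ge\tau_p=0$, and $\tau_1>0$ if $\theta_1>\theta_p$. Hence $\rho_\infty\ge\rho_p^F$ and $\kappa_p(\rho_\infty)\le0$, both strictly if $\theta_1>\theta_p$. Therefore

$$\lim\mathrm{sep}(V_*)\le\alpha_p(\rho_\infty)\le\alpha_p^F=\lim\mathrm{sep}(V_F),$$

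with the stated strictness.

It remains to show that $\alpha_i(\rho)>\alpha_p^F$ for all $i\le p$ when $\rho$ is slightly below $\rho_p^F$. If $\theta_i=\theta_p$, then $0<\kappa_i(\rho)<\kappa_+$ for such $\rho$, and the inequality follows. If $\theta_i>\theta_p$, then at $\rho=\rho_p^F$ we have $\kappa_i>0$, and so $d_2<d_1<1$. By (5.1),

$$\alpha_i(\rho_p^F)=\Big(\frac{\theta_i}{\ell_i}\Big)^2\rho_p^F\,(1-\gamma d_1)(1-\gamma d_2)\frac{d_1}{d_2}>\Big(\frac{\theta_p}{\ell_p}\Big)^2\rho_p^F(1-\gamma)^2=\alpha_p^F .$$

By continuity this persists near $\rho_p^F$. Part (a) is proved.

In (b), the assumption on $p$ makes the sum in Proposition 5.2 independent of $n$. By Lemma 5.3, $\alpha_i(\rho)=(\theta_i^2/\ell_i)(1-\gamma x_i(\rho)^2)$. This is strictly decreasing as long as it is positive, and $\alpha_1(\rho_\infty)>0$. The claim follows from (2.1). □

The loss can be large. Let $p=c-1\ge2$, and take unaligned means with

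$$\Theta=\theta_2I+(\theta_1-\theta_2)ww^T,\qquad w=J^Te_1/\|J^Te_1\|.$$

Choose $\theta_2$ large, and then choose $\theta_1$ so that (5.2) holds for $j=2$. The limit of $Q(V_*)$ is a multiple of $ww^T$. Classes $2,\dots,c$ become indistinguishable, and the limiting error is at least $1-2/c$. For $V_F$ and for the penalties in Theorem 6.1(a), the limit of $Q$ is at least $\alpha_p^FI$. Their error is as small as we please if $\theta_2$ is large.

The restriction $p<c$ in Theorems 5.4 and 6.1(a) matters. Each inactive column contributes $-b$ to (4.3), which raises the ridges of the other columns. If

$$(p-r)\,b>\sum_{i\le r}\tau_i(\rho_r^F),$$

then $\rho_\infty<\rho_r^F$, and all $r$ active columns have positive ridges. For white noise and unaligned means, $V_*$ then has a strictly smaller limiting error than Fisher's $r$-dimensional projection. This agrees qualitatively with the PIE experiment in [15], where the trace ratio overtakes Fisher's method only at larger $p$.

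### 6.2. Practical selection from the training data.

We return to arbitrary means. The factors in (4.4) can be estimated from $B$ through (2.2). This leads to the following procedure.

**Algorithm 6.1.** *Selection of the penalty*

1. Input: $\hat M$, $B$, $N$, $p$, and a compact interval $\mathcal I\subset(0,\infty)$.
2. For $\rho\in\mathcal I$, compute $V=V(\rho)$ and $t_i=\mu_i(\rho)/\rho$ for $i\le p$.
3. Set $\hat s_i=1-\mathrm{Tr}[BR(t_i)]/N$, truncated to $[0,1]$. Set $\hat s_i=0$ if $B+t_iI$ is singular.
4. Set $\Gamma=\mathrm{diag}\big(\hat s_i-(1-\hat s_i)/\rho\big)$ and $\hat Q(\rho)=\hat M^TV\,\Gamma\,(V^TBV)^{-1}\,\Gamma\,V^T\hat M$.
5. Return a point $\hat\rho$ that minimizes $\mathrm{Err}(\hat Q(\rho))$ over $\mathcal I$ to within $1/n$.

**Theorem 6.2.** *We have $\sup_{\rho\in\mathcal I}\|\hat Q(\rho)-Q(V(\rho))\|\to0$. Consequently,*

$$\mathrm{Err}(Q(V(\hat\rho)))-\inf_{\rho\in\mathcal I}\mathrm{Err}(Q(V(\rho)))\to0 .$$

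*Proof.* By compactness it suffices to consider sequences $\rho_n\to\rho\in\mathcal I$. Split the columns into active and inactive ones. By Theorem 4.2(b) and (4.5), both $V^T\Sigma V$ and $V^TBV$ are block diagonal up to $o(1)$, and their inverses are bounded. The inactive columns of $M^TV$ and of $\hat M^TV\Gamma$ tend to zero, since $\Gamma$ is bounded.

For an active column, $\hat s_i\to s_i$ by (2.2), so $\Gamma_{ii}\to s_i(1-\delta_i/\rho)$. Substituting (4.4) into the definition of $Q$ proves the first claim. The second follows because $\mathrm{Err}$ is uniformly continuous on bounded sets. □

## 7. The cost of the two problems.

We count products with $B$, since $A$ has fixed rank and is available in factored form. The lower bound rests on (3.4) and on the following estimate.

**Lemma 7.1.** *Let $L$ be a strictly triangular $q\times q$ matrix with $\|L\|\le1$. The $j$-th smallest singular value of $I+L$ is at least $j/(2q)$.*

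*Proof.* Call this singular value $\eta$. Put $a=1-j/q$ and $P=(I+L)(I+aL)^{-1}$. If $\|y\|\le\|x\|$, then

$$4\|x+ay\|^2-(1+a)^2\|x+y\|^2=(1-a)\big[(3+a)\|x\|^2-2(1-a)x^Ty-(1+3a)\|y\|^2\big]\ge0 .$$

Taking $y=Lx$ gives $\|P\|\le2/(1+a)=(1-j/(2q))^{-1}\le2^{j/q}$.

Since $\|(I+aL)^{-1}\|\le q/j$, the $j$ smallest singular values of $P$ are at most $\eta q/j$. Finally $\det P=1$, so $1\le(\eta q/j)^j\,2^j$. □

A feasible $V$ is *$\varepsilon$-optimal* for (1.1) or (1.2) if its objective is at least $1-\varepsilon$ times the maximum. Below, $\varepsilon\in(0,1/2)$ is fixed as $n\to\infty$. The constants in $O(\cdot)$ depend on the model and on $p$, but not on $n$ or $\varepsilon$.

**Theorem 7.2.**

(a) *Almost surely for large $n$, a method that uses only $\hat M$, random numbers, and products with $B$ finds an $\varepsilon$-optimal solution*

- *of (1.2), with $O(\log(1/\varepsilon))$ products, if $p<c$;*
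- *of (1.1), with $O(\log(1/\varepsilon))$ products, if $\rho_\infty<\rho_p^e$;*
- *of (1.1), with $O(\varepsilon^{-1/2})$ products, in every case.*

(b) *Suppose that $\omega=1-\rho_{k+1}^e/\rho_\infty>0$ for some $k<p$. If a $q$-product method returns $V\in\mathbb R^{n\times p}$ with $V^TV=I$, then almost surely*

$$\limsup\ \frac1{\rho_*}\,\frac{\mathrm{Tr}[V^TAV]}{\mathrm{Tr}[V^TBV]}\ \le\ 1-\frac{\sigma_-\,\omega}{48\,C_0\,\sigma_+}\cdot\frac{(p-k)^3}{p\,(q+p)^2}.\tag{7.1}$$

*In particular, if $\rho_\infty>\rho_p^e$, the number of products needed for (1.1) is $\Theta(\varepsilon^{-1/2})$ as $\varepsilon\to0$.*

*Proof of* (a). Let $\Omega\in\mathbb R^{n\times p}$ have independent $\mathcal N(0,1/n)$ entries. Let $\mathcal K_m$ be the span of the columns of $B^j[\hat M,\Omega]$, $0\le j<m$. Projecting $B$ onto $\mathcal K_m$ takes $m(r+p)$ products. The method solves the projected problem, as in the extraction step of [9]. It suffices to exhibit a good trial matrix in $\mathcal K_m$.

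The columns of $V_F$, and the active columns of $V_*$, have the form $R(t)\hat My$. Here $y$ is bounded and $t$ converges to a limit above $-b$. By Chebyshev approximation of $1/(x+t)$, they lie within $O(e^{-c_1m})$ of $\mathcal K_m$, for some $c_1>0$. After renormalization, the approximations lose $O(e^{-c_1m})$ in the objective. This proves the first two claims.

For the third, write $x=b+(4\sigma_+-b)\sin^2\vartheta$ with $0\le\vartheta\le\pi/2$, and put

$$\varphi(x)=\Big(\frac{\sin l\vartheta}{l\sin\vartheta}\Big)^4,\qquad l=\lceil m/2\rceil .$$

This is a polynomial in $x$ of degree $2l-2<m$. It satisfies $0\le\varphi\le\min\{1,C(l^2(x-b))^{-2}\}$. Also $\varphi\ge(2/\pi)^4$ when $x-b\le(4\sigma_+-b)/l^2$. Proposition 2.1(a) and a dyadic summation give

$$\int\varphi^2dF_B\ge c_2\,l^{-3},\qquad\int(x-b)\varphi^2dF_B\le C\,l^{-5}.$$

The normalized columns of $\varphi(B)\Omega$ therefore have Rayleigh quotients for $B$ at most $b+O(m^{-2})+o(1)$. Since $\Omega$ is independent of the data, they are asymptotically orthogonal to each other and to the approximate active columns.

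Use them in place of the inactive columns, and orthonormalize. By $A\succeq0$ and (4.3), the resulting $V$ satisfies

$$\mathrm{Tr}[V^T(B-A/\rho_*)V]\le-\sum_{i\le p}\tau_i(\rho_\infty)+O(m^{-2})+o(1)=O(m^{-2})+o(1).$$

Dividing by $\mathrm{Tr}[V^TBV]\ge pb-o(1)$ proves the claim.

*Proof of* (b). Let the method also multiply the columns of $V$ by $B$, so that it uses $q'=q+p$ products. Apply Lemma 3.2 with $t=-b$. For a unit vector $v=\Sigma^{-1/2}X\xi$ in $\mathrm{span}(V)$, uniformly in $v$,

$$v^T(B-A/\rho_\infty)v-b=\frac{\|T\xi\|^2}{1-s}+\|D^{1/2}E\xi\|^2-\frac{\|\tilde M^TE\xi\|^2}{\rho_\infty}+o(1).\tag{7.2}$$

By (H1) and (H2), $\tilde M^TD^{-1}\tilde M\to K(-b)$. So the squared singular values of $D^{-1/2}\tilde M$ tend to the $\rho_i^e$.

Require $D^{1/2}E\xi$ to be orthogonal to the first $\min(k,r)$ left singular vectors of this matrix. These are at most $k$ linear conditions on $v$. The subtracted term in (7.2) is then at most $(1-\omega)\|D^{1/2}E\xi\|^2+o(1)$. By (3.4), the right side of (7.2) is at least

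$$\frac{\omega}{C_0}\,\|(I+L)\xi\|^2-o(1).$$

By Lemma 7.1, $j-1$ further linear conditions ensure $\|(I+L)\xi\|\ge j\|\xi\|/(2q')$. Also $\|\xi\|^2\ge\sigma_-$. By the Courant–Fischer theorem, for $1\le j\le p-k$, the $(k+j)$-th smallest eigenvalue of $V^T(B-A/\rho_\infty)V$ is at least

$$b+\frac{\omega\,\sigma_-\,j^2}{4C_0\,q'^2}-o(1).$$

For $i\le k$, the $i$-th smallest eigenvalue is at least $-\tau_i(\rho_\infty)-o(1)$, by interlacing and Proposition 4.1.

Add these $p$ bounds. Since $\tau_i(\rho_\infty)=-b$ for $i>k$, the leading terms cancel by (4.3). What remains is

$$\mathrm{Tr}[V^T(B-A/\rho_\infty)V]\ge\frac{\omega\,\sigma_-\,(p-k)^3}{12\,C_0\,q'^2}-o(1).$$

Divide by $\mathrm{Tr}[V^TBV]\le4\sigma_+p$ and use $\rho_*\to\rho_\infty$ to obtain (7.1). For the last assertion take $k=p-1$. □

The subspace itself is harder to obtain than its objective value. By Theorem 4.2(b) and Proposition 3.4, the output of any method with a bounded number of products is asymptotically orthogonal to every inactive column of $V_*$.

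## 8. Conclusion.

In the model of Section 2, all three observations of [15] are governed by one constraint: at the optimal ratio, the implicit ridge parameters add up to zero. For $p<c$, the concavity of $s$ turns this constraint into a loss against Fisher's subspace in the determinant criterion. A smaller penalty relaxes the constraint, and for unaligned means it improves on both methods in the weakest direction. When the constraint makes a column strictly inactive, that column carries no class information, and the cost of (1.1) rises from $O(\log(1/\varepsilon))$ to $\Theta(\varepsilon^{-1/2})$ products.

These results concern Gaussian classes, fixed $c$ and $p$, $\gamma<1$, and criteria that depend only on the projected subspace. They do not cover local graph Laplaceans, a number of classes comparable to the dimension, or the effect of the chosen basis on a nearest neighbor classifier. All three are present in the face recognition experiments of [15], so the theorems do not contradict the recognition rates reported there.
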